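# A SHORT PROOF OF ERGODIC FEASIBILITY AND NEAR OPTIMALITY FOR STOCHASTIC DUAL DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Ribeiro's theorem on stochastic dual subgradient descent with constant step size $\epsilon$. The setting is that of i.i.d. fading, continuous concave functions of the ergodic variables on a compact convex set, a strictly feasible point, and subgradients with conditional second moment at most $\hat S^2$. The theorem says that, almost surely, time averages are asymptotically feasible and lose at most $\epsilon\hat S^2/2$ in utility. We replace the usual quadratic Lyapunov function by the Huber function. Both claims then follow from one drift inequality and the strong law for martingale differences, with no moment or tail estimate for the multipliers. The guarantees cover every limit point of the averages. An example shows that the averages themselves need not converge.

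## 1. INTRODUCTION

Resource allocation over fading channels leads to optimization problems that are nonconvex, have infinitely many variables, and depend on an unknown distribution. Stochastic subgradient descent on the dual function is attractive for these problems because it stores finitely many multipliers and looks at one channel realization at a time. Ribeiro [1, Theorem 1] states that the time averages of its primal iterates are almost surely feasible and nearly optimal, and refers to [2] for the proof. This paper proves that result in a simpler way.

The same iteration is known in stochastic network optimization as the drift-plus-penalty method [3]. Guarantees *in expectation* follow in a few lines by telescoping the squared norm of the multipliers. *Almost sure* guarantees take more work, because the increments of the squared norm grow with the multipliers and contain the square of the subgradient. Neely [4] controls them by assuming bounded fourth moments and proving a third moment estimate for the multipliers. The journal article [5] also treats subquadratic Lyapunov methods. Wei, Yu and Neely [6] obtain finite time guarantees for bounded subgradients by combining exponential tail bounds with a stopping time. For a single constraint they instead clip the multiplier at a fixed level, and then study its excursions above that level.

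The observation made here is that a multiplier vector clipped to a ball is the gradient of the Huber function [7]. This function has no more curvature than the quadratic, so the constant $\epsilon\hat S^2/2$ is preserved. It is also Lipschitz, so the strong law applies directly to its increments. One sufficiently large radius gives near optimality, and letting the radius grow in the same inequality gives feasibility. Clipping takes place only in the analysis, and the algorithm is unchanged.

We first recall the optimization problem (Section 2), then the algorithm and the theorem (Section 3). The proof follows, with a closer comparison to earlier arguments (Section 4). We finish with an example showing that existence of the ergodic limits written in [1] is not a consequence of the hypotheses (Section 5).

## 2. ERGODIC RESOURCE ALLOCATION

Let $\mathbf h$ be a random channel state and $\mathcal P(\mathbf h)$ the set of power allocations allowed in that state. A *policy* selects $\mathbf p(\mathbf h)\in\mathcal P(\mathbf h)$, possibly at random, in such a way that the vector $\mathbf f_1(\mathbf p(\mathbf h);\mathbf h)$ has a finite expectation. Long term variables, such as rates and average powers, form a vector $\mathbf x$ in a compact convex set $\mathcal X\subset\mathbb R^n$. The generic design problem of [1] is

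$$
P=\sup\ f_0(\mathbf x)\quad\text{s.t.}\quad \mathbf x\le \mathbb E\big[\mathbf f_1(\mathbf p(\mathbf h);\mathbf h)\big],\quad \mathbf f_2(\mathbf x)\ge\mathbf 0, \tag{1}
$$

where the supremum is over $\mathbf x\in\mathcal X$ and all policies. Vector inequalities and limits are componentwise, and norms are Euclidean.

The functions $f_0$ and $\mathbf f_2$ are concave and continuous on $\mathcal X$. Continuity is automatic for concave functions that are finite in a neighborhood of $\mathcal X$, and is relaxed in Remark 2. The function $\mathbf f_1$ is only required to be measurable, and the sets $\mathcal P(\mathbf h)$ need not be convex.

An *operating point* consists of a vector $\mathbf x\in\mathcal X$ and a policy. Its slack is the stacked vector

$$
\mathbf s:=\Big[\,\mathbb E\big[\mathbf f_1(\mathbf p(\mathbf h);\mathbf h)\big]-\mathbf x\,;\ \mathbf f_2(\mathbf x)\,\Big]. \tag{2}
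$$

The point is feasible if $\mathbf s\ge\mathbf 0$, and strictly feasible if all components of $\mathbf s$ are positive.

## 3. STOCHASTIC DESCENT IN THE DUAL DOMAIN

Let $\mathbf h(1),\mathbf h(2),\dots$ be independent copies of $\mathbf h$. Fix a step size $\epsilon>0$ and an initial multiplier $\boldsymbol\lambda(1)\ge\mathbf 0$. Given $\boldsymbol\lambda(t)=[\boldsymbol\lambda_1(t);\boldsymbol\lambda_2(t)]$, the primal iterates are

$$
\mathbf x(t)\in\operatorname*{argmax}_{\mathbf x\in\mathcal X}\ f_0(\mathbf x)-\boldsymbol\lambda_1^T(t)\mathbf x+\boldsymbol\lambda_2^T(t)\mathbf f_2(\mathbf x), \tag{3}
$$

$$
\mathbf p(t)\in\operatorname*{argmax}_{\mathbf p\in\mathcal P(\mathbf h(t))}\ \boldsymbol\lambda_1^T(t)\,\mathbf f_1(\mathbf p;\mathbf h(t)). \tag{4}
$$

As in [1], the maximizers are taken to exist and to be (measurable) functions of $\boldsymbol\lambda(t)$ and of $(\mathbf h(t),\boldsymbol\lambda(t))$, respectively. They determine the stochastic subgradient

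$$
\hat{\mathbf s}(t):=\big[\,\mathbf f_1(\mathbf p(t);\mathbf h(t))-\mathbf x(t)\,;\ \mathbf f_2(\mathbf x(t))\,\big] \tag{5}
$$

and the next multiplier

$$
\boldsymbol\lambda(t+1)=\big[\boldsymbol\lambda(t)-\epsilon\,\hat{\mathbf s}(t)\big]^+, \tag{6}
$$

where $[\cdot]^+$ replaces negative components by zero. Performance is measured through the time averages

$$
\bar{\mathbf x}(t):=\frac1t\sum_{u=1}^t\mathbf x(u),\qquad \bar{\mathbf f}_1(t):=\frac1t\sum_{u=1}^t\mathbf f_1(\mathbf p(u);\mathbf h(u)).
$$

**Theorem 1** *In the setting of Section 2, run (3)-(6) with i.i.d. channel states. Suppose that (1) has a strictly feasible point $(\mathbf x_0,\mathbf p_0(\mathbf h))$ and that $\mathbb E\big[\|\hat{\mathbf s}(t)\|^2\,\big|\,\boldsymbol\lambda(t)\big]\le\hat S^2<\infty$ for all $t$. The following hold with probability 1.*

(i) **Feasibility.**

$$
\liminf_{t\to\infty}\big[\bar{\mathbf f}_1(t)-\bar{\mathbf x}(t)\big]\ge\mathbf 0,\qquad \liminf_{t\to\infty}\mathbf f_2(\bar{\mathbf x}(t))\ge\mathbf 0. \tag{7}
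$$

(ii) **Near optimality.**

$$
\limsup_{t\to\infty}\big[P-f_0(\bar{\mathbf x}(t))\big]\le\frac{\epsilon\hat S^2}{2}. \tag{8}
$$

*In particular, whenever the limits exist, along all times or along a subsequence,*

$$
\lim\bar{\mathbf x}(t)\le\lim\bar{\mathbf f}_1(t),\qquad \mathbf f_2\big(\lim\bar{\mathbf x}(t)\big)\ge\mathbf 0,\qquad P-f_0\big(\lim\bar{\mathbf x}(t)\big)\le\frac{\epsilon\hat S^2}{2}. \tag{9}
$$

The inequalities in (9) are conclusions (15)-(17) of [1], with the same constant. They follow from (7) and (8) by continuity. The wording in [1] can also be read as asserting that $\lim\bar{\mathbf x}(t)$ exists. We do not prove that assertion, because it is false in general (Section 5). The bounds (7) and (8) hold whether or not the averages converge.

## 4. PROOF WITH CLIPPED MULTIPLIERS

Write $\mathbb E_t$ for expectation given $\mathbf h(1),\dots,\mathbf h(t-1)$. These states determine $\boldsymbol\lambda(t)$ and $\mathbf x(t)$ and are independent of $\mathbf h(t)$. The moment hypothesis therefore reads $\mathbb E_t\|\hat{\mathbf s}(t)\|^2\le\hat S^2$.

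The only limit theorem needed is the strong law for martingale differences [8, Theorem 2.18]. If $D(t)$ is a measurable function of $\mathbf h(1),\dots,\mathbf h(t)$ and $\sup_t\mathbb E[D(t)^2]<\infty$, then

$$
\frac1t\sum_{u=1}^t\big(D(u)-\mathbb E_uD(u)\big)\to0\qquad\text{a.s.} \tag{10}
$$

Let $\delta>0$ be the smallest component of the slack of the strictly feasible point. Let $\Delta:=\max_{\mathcal X}f_0-\min_{\mathcal X}f_0$, so that $|P-f_0(\mathbf x)|\le\Delta$ on $\mathcal X$. Fix any $R>2\Delta/\delta$ and denote the projection on the ball of radius $R$ about the origin by

$$
\Pi(\boldsymbol\lambda):=\frac{R}{\max(R,\|\boldsymbol\lambda\|)}\,\boldsymbol\lambda .
$$

### 4.1. Weak duality survives clipping

We first show that

$$
\Pi(\boldsymbol\lambda(t))^T\,\mathbb E_t\hat{\mathbf s}(t)\ \ge\ P-f_0(\mathbf x(t)). \tag{11}
$$

Take any operating point, with vector $\mathbf x$ and slack $\mathbf s$. The iterate $\mathbf x(t)$ does at least as well as $\mathbf x$ in (3). In each channel state, $\mathbf p(t)$ does at least as well as the point's policy in (4). Averaging the second comparison and adding the first gives

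$$
f_0(\mathbf x(t))+\boldsymbol\lambda^T(t)\,\mathbb E_t\hat{\mathbf s}(t)\ \ge\ f_0(\mathbf x)+\boldsymbol\lambda^T(t)\,\mathbf s. \tag{12}
$$

If $\|\boldsymbol\lambda(t)\|\le R$, then $\Pi(\boldsymbol\lambda(t))=\boldsymbol\lambda(t)$. Feasible points have $\boldsymbol\lambda^T(t)\mathbf s\ge0$, so taking the supremum over them in (12) yields (11).

If $\|\boldsymbol\lambda(t)\|>R$, use the strictly feasible point in (12). Since $\boldsymbol\lambda(t)\ge\mathbf 0$, its slack satisfies $\boldsymbol\lambda^T(t)\mathbf s\ge\delta\|\boldsymbol\lambda(t)\|$, and hence

$$
\Pi(\boldsymbol\lambda(t))^T\,\mathbb E_t\hat{\mathbf s}(t)\ \ge\ \frac{R}{\|\boldsymbol\lambda(t)\|}\big(\delta\|\boldsymbol\lambda(t)\|-\Delta\big)\ \ge\ \delta R-\Delta. \tag{13}
$$

Because $\delta R-\Delta>\Delta\ge P-f_0(\mathbf x(t))$, this again yields (11).

### 4.2. Drift of the Huber function

Define

$$
H(\boldsymbol\lambda):=\begin{cases}\|\boldsymbol\lambda\|^2/2, & \|\boldsymbol\lambda\|\le R,\\[2pt] R\|\boldsymbol\lambda\|-R^2/2, & \|\boldsymbol\lambda\|>R.\end{cases} \tag{14}
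$$

The gradient of $H$ is $\Pi$. Since $\|\Pi(\boldsymbol\lambda)\|\le R$, the function $H$ is $R$-Lipschitz. Since projection on a convex set is nonexpansive,

$$
H(\boldsymbol\lambda+\mathbf v)-H(\boldsymbol\lambda)=\int_0^1\Pi(\boldsymbol\lambda+\tau\mathbf v)^T\mathbf v\,d\tau\ \le\ \Pi(\boldsymbol\lambda)^T\mathbf v+\frac{\|\mathbf v\|^2}{2}. \tag{15}
$$

Consider the increments $D(t):=\big[H(\boldsymbol\lambda(t+1))-H(\boldsymbol\lambda(t))\big]/\epsilon$. The operator $[\cdot]^+$ in (6) does not increase the norm, so it does not increase $H$. Applying (15) with $\mathbf v=-\epsilon\hat{\mathbf s}(t)$, and then (11), we obtain

$$
\mathbb E_tD(t)\ \le\ -\Pi(\boldsymbol\lambda(t))^T\,\mathbb E_t\hat{\mathbf s}(t)+\frac{\epsilon\hat S^2}{2}\ \le\ f_0(\mathbf x(t))-P+\frac{\epsilon\hat S^2}{2}. \tag{16}
$$

The update (6) moves the multiplier by at most $\epsilon\|\hat{\mathbf s}(t)\|$. Thus $|D(t)|\le R\|\hat{\mathbf s}(t)\|$ and $\mathbb E[D(t)^2]\le R^2\hat S^2$, so (10) applies. In (10), the terms $D(u)$ telescope and the terms $\mathbb E_uD(u)$ are bounded by (16). Concavity gives $(1/t)\sum_{u=1}^tf_0(\mathbf x(u))\le f_0(\bar{\mathbf x}(t))$, and therefore

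$$
\limsup_{t\to\infty}\left[\frac{H(\boldsymbol\lambda(t+1))}{\epsilon t}+P-f_0(\bar{\mathbf x}(t))\right]\le\frac{\epsilon\hat S^2}{2}\qquad\text{a.s.} \tag{17}
$$

### 4.3. Near optimality and feasibility

Since $H\ge0$, claim (ii) is immediate from (17).

For claim (i), insert into (17) the bounds $P-f_0(\bar{\mathbf x}(t))\ge-\Delta$ and $H(\boldsymbol\lambda)\ge R\|\boldsymbol\lambda\|-R^2/2$, the latter being valid for all $\boldsymbol\lambda$. This gives

$$
\limsup_{t\to\infty}\frac{\|\boldsymbol\lambda(t+1)\|}{\epsilon t}\le\frac{\Delta+\epsilon\hat S^2/2}{R}\qquad\text{a.s.} \tag{18}
$$

The iterates do not depend on $R$. Letting $R\to\infty$ through the integers shows that $\boldsymbol\lambda(t+1)/t\to\mathbf 0$ almost surely. By (6), $\epsilon\hat{\mathbf s}(u)\ge\boldsymbol\lambda(u)-\boldsymbol\lambda(u+1)$, and so

$$
\frac1t\sum_{u=1}^t\hat{\mathbf s}(u)\ \ge\ \frac{\boldsymbol\lambda(1)-\boldsymbol\lambda(t+1)}{\epsilon t}\ \to\ \mathbf 0\qquad\text{a.s.} \tag{19}
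$$

The first block on the left is $\bar{\mathbf f}_1(t)-\bar{\mathbf x}(t)$. The second is at most $\mathbf f_2(\bar{\mathbf x}(t))$ by concavity. This proves (7) and completes the proof of Theorem 1. ∎

**Remark 1** Several ingredients come from earlier work. The comparison (12) and the telescoping bound (19) are standard, as is the use of strict feasibility to control large multipliers [3, 9]. Applying the martingale strong law to Lyapunov increments is the method of [4, Theorem 5]. For one constraint and bounded subgradients, (11) is essentially [6, Lemma 8].

The simplification lies in pairing (11) with the function (14). With the quadratic function, checking the variance condition of the strong law is the main work in [4]. It occupies Theorems 6 and 7 and three appendices there, and uses fourth moments, which Theorem 1 does not assume. Here it is the bound $|D(t)|\le R\|\hat{\mathbf s}(t)\|$. Sublinear growth of the multipliers under second moments is a separate result in [4, Theorem 3], which does not need strict feasibility. Here it is read off the same inequality as near optimality [cf. (18)]. In [6, Lemmas 9 and 10], the clipped sum is split at the visits of the scalar multiplier to an interval. For subgradients bounded by $B$, this produces the constant $5B^2/2$ in place of $B^2/2$. Inequality (15) replaces that analysis, works for any number of constraints, and loses nothing in the constant.

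**Remark 2** Conclusions (7) and (9) extend to utilities that are unbounded below, such as the logarithm of a rate that may vanish. Let $f_0$ and $\mathbf f_2$ be concave and upper semicontinuous, and allow $f_0$ to take the value $-\infty$ provided that $f_0(\mathbf x_0)$ is finite. Redefine $\Delta:=\max_{\mathcal X}f_0-f_0(\mathbf x_0)$, so that $P-f_0(\mathbf x_0)\le\Delta$ and $P-f_0\ge-\Delta$ on $\mathcal X$. Let $I(t)$ be the indicator of $\|\boldsymbol\lambda(t)\|>R$. Set $\mathbf y(t):=\mathbf x_0$ if $I(t)=1$ and $\mathbf y(t):=\mathbf x(t)$ otherwise. The two cases of Section 4.1 give (11) with right side $P-f_0(\mathbf y(t))+(\delta R-2\Delta)I(t)$. With bars denoting time averages, Section 4.2 then gives

$$
\limsup_{t\to\infty}\left[\frac{H(\boldsymbol\lambda(t+1))}{\epsilon t}+P-f_0(\bar{\mathbf y}(t))+(\delta R-2\Delta)\bar I(t)\right]\le\frac{\epsilon\hat S^2}{2}\qquad\text{a.s.}
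$$

Feasibility follows as before and passes to limit points by upper semicontinuity of $\mathbf f_2$. All limit points of $\bar{\mathbf y}(t)$ lie in the closed set $\{\mathbf x\in\mathcal X:f_0(\mathbf x)\ge P-\epsilon\hat S^2/2\}$, and $\limsup\bar I(t)\le(\Delta+\epsilon\hat S^2/2)/(\delta R-2\Delta)$. Since $\|\bar{\mathbf x}(t)-\bar{\mathbf y}(t)\|\le\operatorname{diam}(\mathcal X)\,\bar I(t)$, letting $R\to\infty$ through the integers places all limit points of $\bar{\mathbf x}(t)$ in the same set.

## 5. EXISTENCE OF ERGODIC LIMITS

The following instance satisfies all hypotheses of Theorem 1 and has unique maximizers at every iteration, yet $\bar{\mathbf x}(t)$ does not converge.

Set $a_0=b_0=-1$. For $t\ge1$ set $a_t=2^{1-t}$, and let $b_t=-1$ if $\lfloor\log_2t\rfloor$ is even and $b_t=-2$ otherwise. Let $\mathcal V\subset\mathbb R^3$ be the closure of the set of points

$$
\mathbf v_t:=\big(a_t,\ -(1-a_t)^2/2,\ b_t\big),\qquad t\ge0, \tag{20}
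$$

and let $\mathcal X$ be the convex hull of $\mathcal V$, which is compact. Take $f_0(\mathbf x)=x_2$, $\mathbf f_1\equiv\mathbf 0$, $\mathbf f_2\equiv1$ and $\mathcal P(\mathbf h)=\{0\}$. The subgradients are bounded, and $\mathbf v_0=(-1,-2,-1)$ is strictly feasible. Run the algorithm with $\epsilon=1/2$ and $\boldsymbol\lambda(1)=\mathbf 0$.

We show by induction that $\boldsymbol\lambda(t)=(1-a_t,0,0,0)$ and $\mathbf x(t)=\mathbf v_t$. The formula for the multiplier holds at $t=1$. Suppose it holds at time $t$. The objective in (3) is linear, and at a point of $\mathcal V$ with first coordinate $a$ it equals

$$
-\frac{(1-a)^2}{2}-(1-a_t)\,a=\frac{a_t^2-1}{2}-\frac{(a-a_t)^2}{2}. \tag{21}
$$

Its only maximizer on $\mathcal V$, and hence on $\mathcal X$, is $\mathbf v_t$. The update (6) moves the first multiplier to $1-a_t+a_t/2=1-a_{t+1}$. The other three stay at zero because their subgradient components are nonnegative. This completes the induction.

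The third coordinate of $\bar{\mathbf x}(t)$ is thus the average of $b_1,\dots,b_t$. At the times $t=2^k-1$ it tends to $-4/3$ for odd $k$ and to $-5/3$ for even $k$. The ergodic limit does not exist, and since no ties occur, no tie breaking rule can restore it.

## 6. CONCLUSIONS

Under i.i.d. fading, strict feasibility and a second moment bound, stochastic dual descent for problem (1) produces time averages that are almost surely asymptotically feasible and lose at most $\epsilon\hat S^2/2$ in utility. We derived both properties from the single inequality (17). The argument uses weak duality for clipped multipliers, the Lipschitz and curvature bounds of the Huber function, and the martingale strong law. It needs no stopping times, recurrence arguments, higher moments or optimal dual variables. The guarantees apply to every limit point of the averages, whose convergence would require further assumptions.
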